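\documentclass[a4paper,11pt]{iopart}
\usepackage[utf8]{inputenc}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ll}{\mathcal{L}}

\begin{document}

\title[Maximal power of an autonomous Maxwell's demon]{Maximal power of an autonomous Maxwell's demon with a given sensor: a variational formula and the onset of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite bipartite Markov process, made of a system and a sensor, that is controlled by a memory. The memory is an arbitrary finite Markov network that reads only the sensor, and its dissipation is counted. Assuming that the control can trap the system in each of its states, we obtain an exact variational formula for the maximal power over all memories, at any ratio $\theta$ between the temperatures of demon and system. It rests on a family of second laws, indexed by monotone vector fields, which implies every valid linear bound on a stationary average in terms of the dissipation of the memory. For a fixed sensor and unrestricted feedback rates, the formula becomes a transport problem in the Fisher metric and shows two regimes. In an interval $\theta_0\le\theta\le1$, no memory of any size improves on the bare bipartite system. For $\theta\to0$, the maximal power tends to the largest transfer entropy that the sensor can carry, with an explicit correction of order $\sqrt\theta$ if the maximizing distribution is unique. For a four state system the maximal power is therefore a non-analytic function of $\theta$.
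\end{abstract}

\section{Introduction}

Maxwell's demon turns measurements into work. Since Szilard, Landauer and Bennett, the central question has been how much of this work is left once the demon has paid for its own operation (see \cite{parr15} for a review). The accounting is unambiguous when the demon is autonomous, so that system and demon form one stationary Markov process.

Hartich, Barato and Seifert \cite{hart14} described such a demon as one half of a bipartite process (see also \cite{alla09,horo14}). They showed that the rate $-\sigma_x$ at which the system draws entropy from its bath obeys
\begin{equation}
-\sigma_x\le h_x\le\mathcal{T}\le\overline{\mathcal{T}},
\label{chain}
\end{equation}
and that $h_x$ is also bounded by the dissipation of the demon. Here $h_x$ is the entropy reduction of the system, $\mathcal{T}$ is the transfer entropy to the demon, known from feedback control \cite{saga12,ito13}, and $\overline{\mathcal{T}}$ is its one step version. These inequalities constrain a given machine but do not say how good the best machine is. Suppose that the measuring device is given and that any network may be attached to it in order to store the readings, keep time and apply feedback. Finding the largest net power is then an optimization over the rates of networks of unbounded size.

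Several parts of this problem have been studied. If the controller costs nothing, it is a partially observed control problem \cite{smal73}; recent applications to information engines with prescribed measurement costs are \cite{pani26,mott26}. Linear controllers and their thermodynamics were analyzed in \cite{sand14,horo14b}. A memory can raise $h_x$ towards $\mathcal{T}$, in a linear model at the price of a diverging dissipation \cite{hart16}. Still \cite{stil20} optimized the memory of an externally driven quasi-static engine with two temperatures, where timekeeping is free. In an autonomous machine, timekeeping dissipates \cite{bara16}. Machta \cite{mach15,brya20} found that moving a control parameter along a one-dimensional track costs at least twice the Fisher length of the track. To our knowledge, the optimum over all autonomous networks has not been determined.

In this paper we give an exact formula for this optimum, for finite jump processes in which the control can trap the system in each of its states. Every monotone vector field with a logarithmic scaling property yields a second law for the memory, and we prove that the best of these laws is tight. Entropy balances correspond to gradient fields. In general they are not sufficient.

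We then apply the formula to a fixed sensor with unrestricted feedback rates. If the demon is almost as warm as the system, the best demon has no memory at all. This statement is exact on an interval of temperatures, and it also holds for Arrhenius feedback rates with fixed prefactors. If the demon is cold, the power approaches the largest transfer entropy of the sensor, so that all four rates in (\ref{chain}) have the same supremum. When the maximizing distribution is unique, we obtain the exact coefficient of the square root of the temperature ratio in this approach.

Sec.~\ref{sec2} defines the model. In Sec.~\ref{sec3} we derive the second laws and the variational formula. Warm and cold demons are treated in Sec.~\ref{sec4}, and the four state system of \cite{hart14} in Sec.~\ref{sec5}. Sec.~\ref{sec6} concludes, and two appendices contain the longer steps of the proofs.

\section{Bipartite systems with a memory}
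\label{sec2}

\subsection{Basic definitions}

The system $x$ has states $\alpha\in\{1,\ldots,\Omega_x\}$ and the sensor $y$ has states $i\in\{1,\ldots,\Omega_y\}$. The system jumps with rates $w_i^{\alpha\beta}$, the sensor jumps with rates $w_{ij}^\alpha$, and they never jump together. A \emph{setting} $a$ is a choice of these rates with an irreducible generator $L(a)$, together with reward rates $r_i^\alpha(a)$. The available settings form an arbitrary nonempty set $\mathcal{A}$.

For a positive vector $v$, we write $|v|$ for the sum of its components and $[v]\equiv v/|v|$. A positive row vector $u=(u_i^\alpha)$ has the blocks $u_i=(u_i^\alpha)_\alpha$, with weights $P_i\equiv|u_i|$ and \emph{beliefs} $p_i\equiv[u_i]$. The net inflow into the sensor state $i$ is
\begin{equation}
I_i(u)\equiv\sum_\alpha(uL(a))_i^\alpha=\sum_{\alpha,j}\left(u_j^\alpha w_{ji}^\alpha-u_i^\alpha w_{ij}^\alpha\right),\qquad \sum_iI_i(u)=0 .
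\end{equation}
It depends on $a$ only through the sensor rates.

A \emph{memory} has finitely many states $m$, each of which imposes a setting $a_m$. It jumps with rates $k^i_{mn}$ that depend on the sensor but not on the system. We require that $k^i_{mn}>0$ if and only if $k^i_{nm}>0$, and that the process $(x,y,m)$ is irreducible. There is no bound on the number of states or on the rates. A memory with one state is called \emph{bare}.

Let $u_i^\alpha(m)$ be the stationary probability of $(\alpha,i,m)$. The master equation reads
\begin{equation}
(u(m)L(a_m))_i=\sum_n\left(v^i_{mn}-v^i_{nm}\right),\qquad v^i_{mn}\equiv k^i_{mn}u_i(m).
\label{master}
\end{equation}
The mean reward and the entropy that the memory releases into its bath are
\begin{equation}
\langle r\rangle\equiv\sum_mu(m)\cdot r(a_m),\qquad
\sigma_M\equiv\sum_{i,m,n}|v^i_{mn}|\ln\frac{k^i_{mn}}{k^i_{nm}} .
\end{equation}
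For $\theta\ge0$, the quantity studied in this paper is
\begin{equation}
\W_\theta\equiv\sup_{\rm memories}\left(\langle r\rangle-\theta\sigma_M\right).
\label{defW}
\end{equation}
The supremum over bare memories is denoted by $\W^0_\theta$.

A \emph{link} is an unordered pair $\{m,n\}$ together with an $i$ for which $k^i_{mn}>0$. It carries the flux vectors $v=v^i_{mn}$ and $v'=v^i_{nm}$. The function $s(b,c)\equiv(b-c)\ln(b/c)$ is convex and homogeneous of degree one, hence subadditive. Therefore
\begin{equation}
\tilde\Sigma_M\equiv\sum_{\rm links}s(|v|,|v'|)\le\sum_{\rm links}\sum_\alpha s(v^\alpha,v'^\alpha)\equiv\Sigma_M .
\label{defSigma}
\end{equation}
Summing (\ref{master}) over $\alpha$, we obtain
\begin{equation}
\sigma_M=\tilde\Sigma_M-\sum_{i,m}I_i(u(m))\ln P_i(m).
\label{heat}
\end{equation}

We call $\mathcal{A}$ \emph{trapping} if, for every $\beta$, it contains a sequence of settings whose stationary beliefs $p_i$ tend to the unit vector $e_\beta$ for all $i$.

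\subsection{Sensor and memory as a Maxwell's demon}
\label{sec22}

In the \emph{demon problem} the sensor rates are fixed. The allowed sensor transitions form a connected undirected graph that does not depend on $\alpha$, and $\Omega_x,\Omega_y\ge2$. A setting selects the feedback rates $w_i^{\alpha\beta}$ on a fixed connected undirected graph of system states. We consider two choices of $\mathcal{A}$. With \emph{free feedback}, all positive rates are available. With \emph{fixed kinetics}, $w_i^{\alpha\beta}=\gamma^{\alpha\beta}\exp(f_i^{\alpha\beta}/2)$, where $\gamma^{\alpha\beta}=\gamma^{\beta\alpha}>0$ is given and the forces $f_i^{\alpha\beta}=-f_i^{\beta\alpha}$ are arbitrary.

The system is coupled to a bath at temperature $1$, with $k_B=1$. The demon $(y,m)$ is coupled to a bath at temperature $\theta>0$. We choose
\begin{equation}
r_i^\alpha=-\sum_\beta w_i^{\alpha\beta}\ln\frac{w_i^{\alpha\beta}}{w_i^{\beta\alpha}}-\theta\sum_jw_{ij}^\alpha\ln\frac{w_{ij}^\alpha}{w_{ji}^\alpha}.
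\label{reward}
\end{equation}
The averages of the two sums are the entropy flows $\sigma_x$ and $\sigma_y$ of \cite{hart14}. Thus
\begin{equation}
\langle r\rangle-\theta\sigma_M=-\sigma_x-\theta(\sigma_y+\sigma_M)
\label{power}
\end{equation}
is the heat absorbed by the system minus the heat released by the demon. By the first law it is the net power, and $\W_\theta$ is the maximal power of a demon built on the given sensor.

In the demon problem, $C$ denotes positive constants that depend only on the sensor rates and may change from line to line. We define the mean jump rate and the belief after a jump by
\begin{equation}
\overline{w}_{ij}(p)\equiv\sum_\alpha p^\alpha w_{ij}^\alpha,\qquad (B_{ij}p)^\alpha\equiv p^\alpha w_{ij}^\alpha/\overline{w}_{ij}(p).
\end{equation}
If $|u|=1$ and $I(u)=0$, then $(P_i)$ is stationary for the rates $\overline{w}_{ij}(p_i)$, so that $P_i\ge1/C$. It follows that both choices of $\mathcal{A}$ are trapping: take feedback rates that do not depend on $i$ and are in detailed balance with a distribution close to $e_\beta$.

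\section{Second laws and the variational formula}
\label{sec3}

\subsection{Monotone fields}

A \emph{field} $\Psi=(\Psi_i)$ consists of maps $\Psi_i:(0,\infty)^{\Omega_x}\to\mathbb{R}^{\Omega_x}$ that satisfy
\begin{equation}
(v-v')\cdot\left(\Psi_i(v)-\Psi_i(v')\right)\ge0,\qquad \Psi^\alpha_i(cv)=\Psi^\alpha_i(v)+\theta\ln c
\label{field}
\end{equation}
for all $v,v'$ and all $c>0$. We write $\Psi(u)$ for the vector with blocks $\Psi_i(u_i)$. For the two flux vectors of a link, (\ref{field}) gives
\begin{equation}
\fl (v-v')\cdot\left(\Psi_i(u_i(m))-\Psi_i(u_i(n))\right)+\theta(|v|-|v'|)\ln\frac{k^i_{mn}}{k^i_{nm}}\ge0 .
\end{equation}
Summing over the links and using (\ref{master}), we obtain one second law for each field,
\begin{equation}
\theta\sigma_M+\sum_mu(m)L(a_m)\cdot\Psi(u(m))\ge0 .
\label{law}
\end{equation}
The field $\Psi_i^\alpha(v)=\theta\ln v^\alpha$ yields the known second law for a subsystem \cite{hart14,horo14}. More generally, if $\Psi_i$ is the gradient of a convex function $S_i$, then (\ref{law}) is a balance for the generalized entropy $-\sum_{i,m}S_i(u_i(m))$. However, a field need not be a gradient. Our main result is that the laws (\ref{law}) leave no gap.

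\begin{theorem}
\label{th1}
If $\mathcal{A}$ is trapping, then for every reward and every $\theta\ge0$,
\begin{equation}
\W_\theta=\min_{\Psi}\ \sup_{a\in\mathcal{A},\,u>0,\,|u|=1}\left\{u\cdot r(a)+uL(a)\cdot\Psi(u)\right\},
\label{main}
\end{equation}
where the minimum runs over all fields and is attained.
\end{theorem}

The right hand side no longer refers to a memory. The settings may also change the sensor rates, so that back-action on the sensor is included.

The expression in braces is homogeneous of degree one in $u$, because $L(a)$ annihilates constants. Hence (\ref{law}) gives ``$\le$'' in (\ref{main}), even without trapping. For the converse we may assume $\W_\theta<\infty$. The idea is to cut memories into pieces that can be combined linearly, in the spirit of the linear programming approach to Markov decision processes \cite{mann60}.

A \emph{node} is a pair $(i,p)$ of a sensor state and a positive belief. A \emph{network} is a finite collection of pieces of two kinds. Each piece deposits vectors at some nodes and has a payoff.
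\begin{itemize}
\item A \emph{cell} $(u,a)$, with $u>0$, deposits $(uL(a))_i$ at $(i,p_i)$ for each $i$. Its payoff is $u\cdot r(a)+\theta\sum_iI_i(u)\ln P_i-\W_\theta|u|$.
\item A \emph{link} $(i,v,v')$, with $v,v'>0$, deposits $v'-v$ at $(i,[v])$ and $v-v'$ at $(i,[v'])$. Its payoff is $-\theta s(|v|,|v'|)$.
\end{itemize}
Deposits and payoffs are added over the pieces, and both are homogeneous under scaling of the pieces. The total deposit lies in the space $E$ of finitely supported functions from nodes to $\mathbb{R}^{\Omega_x}$ whose entries sum to zero overall. In \ref{a1} we prove two lemmas.

\begin{lemma}
\label{le1}
Every $b\in E$ is the total deposit of a network.
\end{lemma}

\begin{lemma}
\label{le2}
A network with zero total deposit has payoff at most zero.
\end{lemma}

Let $F(b)$ be the supremum of the payoffs of networks with total deposit $b$. Lemma~\ref{le1} gives $F>-\infty$, and lemma~\ref{le2} together with the empty network gives $F(0)=0$. Since networks can be joined and scaled, $F$ is superadditive and positively homogeneous. In particular $F(b)\le-F(-b)<\infty$. By the algebraic Hahn--Banach theorem there is a linear functional on $E$ that dominates $F$. We extend it to all finitely supported functions and write it as $b\mapsto-\sum_{i,p}b(i,p)\cdot\psi_i(p)$. Then every network satisfies
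\begin{equation}
\textrm{payoff}+\sum_{i,p}b(i,p)\cdot\psi_i(p)\le0 .
\label{HB}
\end{equation}
Set $\Psi_i^\alpha(v)=\psi_i^\alpha([v])+\theta\ln|v|$. For a single link, (\ref{HB}) is the inequality in (\ref{field}). For a single cell, it reads $u\cdot r(a)+uL(a)\cdot\Psi(u)\le\W_\theta|u|$. This proves theorem~\ref{th1}.

Theorem~\ref{th1} also determines nonlinear trade-offs. Join two memories by one link with rates $t/[cP_i(m)]$ and $t/[(1-c)P_i(n)]$. As $t\to0$, all mean rewards and $\sigma_M$ tend to their mixtures with weights $c$ and $1-c$. For any rewards $r_1,\ldots,r_k$, the closure of the set of points $(\langle r_1\rangle,\ldots,\langle r_k\rangle,\sigma)$ with $\sigma\ge\sigma_M$ is therefore convex. It is the intersection of the half spaces given by (\ref{main}). In this sense the laws (\ref{law}) are complete.

For $\theta=0$, letting $|v'|\to0$ in (\ref{field}) gives $p\cdot\Psi_i(p)\ge p\cdot\Psi_i(q)$. Then $\Psi_i$ is a subgradient of the convex function $p\cdot\Psi_i(p)$, as for the value function of classical control \cite{smal73}. For $\theta>0$ only monotonicity remains, because every transition comes with its reverse. A similar relation between monotone fields and symmetric couplings is known in optimal transport \cite{ghou13}.

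\subsection{Free feedback and the Fisher distance}

The Fisher metric $\|\dot p\|_p^2=\sum_\alpha(\dot p^\alpha)^2/p^\alpha$ has the geodesic distance
\begin{equation}
d(p,q)=2\arccos\sum_\alpha\sqrt{p^\alpha q^\alpha}\ \ge\ \|p-q\|_1 .
\end{equation}
Lipschitz constants refer to $d$, and $D(p\|q)$ denotes the relative entropy. We define
\begin{equation}
V(u)\equiv\sum_{\alpha,i,j}u_i^\alpha w_{ij}^\alpha\left(\ln\frac{p_j^\alpha}{p_i^\alpha}-\theta\ln\frac{P_iw_{ij}^\alpha}{P_jw_{ji}^\alpha}\right).
\label{defV}
\end{equation}

\begin{theorem}
\label{th2}
For the demon problem with free feedback and every $\theta>0$,
\begin{equation}
\W_\theta=\min_\chi\ \sup_{u>0,\,|u|=1}\Big\{V(u)+\sum_iI_i(u)\chi_i(p_i)\Big\},
\label{free}
\end{equation}
where each $\chi_i$ is a function of the belief with Lipschitz constant at most $2\sqrt\theta$.
\end{theorem}

To prove this, write $\Psi_i^\alpha(v)=\ln p^\alpha+\theta\ln|v|+\zeta_i^\alpha(p)$ with $p=[v]$. An edge $\{\alpha,\beta\}$ of the system has the current $J=u_i^\alpha w_i^{\alpha\beta}-u_i^\beta w_i^{\beta\alpha}$ and the affinity $A=\ln[u_i^\alpha w_i^{\alpha\beta}/(u_i^\beta w_i^{\beta\alpha})]$. It contributes $J(\zeta_i^\beta-\zeta_i^\alpha-A)$ to (\ref{main}). With free feedback, $J$ and $A$ are arbitrary numbers of equal sign. The supremum of this contribution is thus $0$ if $\zeta_i^\alpha=\zeta_i^\beta$, and $+\infty$ otherwise. Hence only the maps
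\begin{equation}
\Psi_i^\alpha(v)=\ln p^\alpha+\theta\ln|v|+\chi_i(p)
\label{chifield}
\end{equation}
matter, and for them (\ref{main}) takes the form (\ref{free}).

It remains to decide when (\ref{chifield}) is monotone. For $v=\phi p$ and $v'=\phi'q$, monotonicity means
\begin{equation}
(\phi-\phi')\left(\chi_i(q)-\chi_i(p)\right)\le\phi D(p\|q)+\phi'D(q\|p)+\theta s(\phi,\phi').
\label{linkineq}
\end{equation}
For nearby beliefs both relative entropies equal $d^2/2+o(d^2)$, locally uniformly. The choice $\phi,\phi'=1\pm d/(2\sqrt\theta)$ then gives $\chi_i(q)-\chi_i(p)\le2\sqrt\theta\,d+o(d)$, and summation along geodesics gives the Lipschitz bound. Conversely, assume this bound. Then $\Psi_i$ is locally Lipschitz, and along any straight segment $v(t)=\phi(t)p(t)$ we have, for almost all $t$,
\begin{equation}
\dot v\cdot\frac{d}{dt}\Psi_i(v)=\phi\|\dot p\|_p^2+\dot\phi\,\frac{d}{dt}\chi_i(p)+\theta\frac{\dot\phi^2}{\phi}\ge0 .
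\end{equation}
Integration over $t$ gives monotonicity, which proves theorem~\ref{th2}.

The functions $\chi_i$ play the role of Kantorovich potentials. The sensor deposits probability at some beliefs and removes it at others, and the memory carries it back at the price $2\sqrt\theta$ per unit of Fisher distance. Summing (\ref{linkineq}) with $\theta=1$ over the links, we find for every memory and any settings
\begin{equation}
\Big|\sum_{i,m}I_i(u(m))\chi_i(p_i(m))\Big|\le\frac12\,\Sigma_M\max_i{\rm Lip}(\chi_i).
\label{transport}
\end{equation}
This is a version of Machta's bound \cite{mach15} for arbitrary networks with steps of any size.

\section{Warm and cold demons}
\label{sec4}

\subsection{A warm demon needs no memory}

\begin{theorem}
\label{th3}
In the demon problem there is a $\theta_0<1$, depending only on the sensor rates, such that $\W_\theta=\W_\theta^0$ for $\theta_0\le\theta\le1$. This holds for free feedback and for every fixed kinetics.
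\end{theorem}

Let $\epsilon=1-\theta\in[0,1)$. Let $\Sigma_x$ and $\Sigma_y$ be the sums of $s$ over the pairs of opposite fluxes of the $x$ jumps and the $y$ jumps, as in (\ref{defSigma}). Stationarity gives $\sigma_x+\sigma_y+\sigma_M=\Sigma_x+\Sigma_y+\Sigma_M$, so that the power (\ref{power}) equals
\begin{equation}
\epsilon(\sigma_y+\sigma_M)-\Sigma_x-\Sigma_y-\Sigma_M .
\label{power2}
\end{equation}
A memory state with vector $u$ contributes a linear function $\sigma_y(u)$ to $\sigma_y$ and a convex homogeneous function $\Sigma_y(u)$ to $\Sigma_y$. For fixed kinetics, the forces are in bijection with the currents $J$, and each edge contributes
\begin{equation}
2J\,{\rm arsinh}\frac{J}{2\mu},\qquad \mu=\gamma^{\alpha\beta}\sqrt{u_i^\alpha u_i^\beta},
\label{arsinh}
\end{equation}
to $\Sigma_x$. This is the perspective of the convex function $2z\,{\rm arsinh}(z/2)$. It decreases in $\mu$, and $\mu$ is concave in $u$. Hence (\ref{arsinh}) is convex and homogeneous in $(u,J)$.

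On the cone $Z=\{u>0:I(u)=0\}$, let $\Xi(u)$ be the infimum of $\Sigma_x$ over the settings that make $u$ stationary. Such settings exist because the graph of the system is connected. Since stationarity is linear in $(u,J)$, the function $\Xi$ is convex and homogeneous. For free feedback $\Xi=0$, because $\mu$ can be made arbitrarily large. In both cases
\begin{equation}
\W_\theta^0=\sup_{u\in Z,\,|u|=1}\left\{\epsilon\sigma_y(u)-\Sigma_y(u)-\Xi(u)\right\},
\label{bare}
\end{equation}
which is a concave problem in finitely many variables.

By (\ref{bare}), the open epigraph of $\Sigma_y$ is disjoint from the hypograph of $\epsilon\sigma_y-\Xi-\W^0_\theta|u|$ over $Z$. Both are convex cones. A separating hyperplane cannot be vertical, since $Z$ is nonempty and lies in the open orthant. There is thus a vector $l$ with
\begin{equation}
\fl \epsilon\sigma_y(u)-\Xi(u)-\W^0_\theta|u|\le l\cdot u\quad(u\in Z),\qquad
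\Delta(u)\equiv\Sigma_y(u)-l\cdot u\ge0\quad(u>0).
\label{sandwich}
\end{equation}

Now take any memory and put $\bar u=\sum_mu(m)$. Summing (\ref{master}) over $m$ shows that the summed currents make $\bar u$ stationary. Therefore $\bar u\in Z$ and, by subadditivity, $\Sigma_x\ge\Xi(\bar u)$. With (\ref{power2}) and (\ref{sandwich}), the power is at most
\begin{equation}
\W^0_\theta+\epsilon\sigma_M-\Sigma_M-\sum_m\Delta(u(m)).
\end{equation}
In \ref{a2} we use (\ref{transport}) to show that
\begin{equation}
\sigma_M\le C\Big(\Sigma_M+\sum_m\Delta(u(m))\Big).
\label{key}
\end{equation}
For $\epsilon\le1/C$ the power is thus at most $\W_\theta^0$, which proves theorem~\ref{th3}.

\subsection{A cold demon converts the transfer entropy}

For a bare system, the upper bound on the transfer entropy found in \cite{hart14} is
\begin{equation}
\overline{\mathcal{T}}(u)=\sum_iP_i\tau_i(p_i),\qquad
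\tau_i(p)\equiv\sum_{\alpha,j}p^\alpha w_{ij}^\alpha\ln\frac{w_{ij}^\alpha}{\overline{w}_{ij}(p)} .
\end{equation}
It is concave, homogeneous and continuous for $u\ge0$. We define
\begin{equation}
\Cc\equiv\max\left\{\overline{\mathcal{T}}(u):u\ge0,\ |u|=1,\ I(u)=0\right\}.
\label{capacity}
\end{equation}
Expressions of this type give the feedback capacity of channels whose state is the previous output \cite{chen05,thom16}. For a maximizer $u^*$ we put $\overline{w}^*_{ij}=\overline{w}_{ij}(p_i^*)$ and
\begin{equation}
\Ll\equiv\sum_{i,j}P_i^*\overline{w}^*_{ij}d_{ij},\qquad d_{ij}\equiv d(B_{ij}p_i^*,p_j^*).
\label{length}
\end{equation}
A jump from $i$ to $j$ leaves the belief $B_{ij}p_i^*$, whereas the best belief for the next measurement is $p_j^*$. Thus $\Ll$ is the distance that the demon must cover per unit time.

\begin{theorem}
\label{th4}
For the demon problem with free feedback, $\W_\theta\to\Cc$ as $\theta\to0$. If the maximizer in (\ref{capacity}) is unique, then
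\begin{equation}
\W_\theta=\Cc-2\Ll\sqrt\theta+o(\sqrt\theta).
\label{cold}
\end{equation}
If in addition $\Ll>0$, then $\limsup_{\theta\to0}\W^0_\theta<\Cc$.
\end{theorem}

We start with the upper bound. The concave problem (\ref{capacity}) has linear constraints and a positive feasible point. Hence there are Lagrange multipliers $\nu_i$ with $\overline{\mathcal{T}}(u)+\sum_i\nu_iI_i(u)\le\Cc|u|$ for all $u\ge0$. This means that
\begin{equation}
g_i(p)\equiv\Cc-\tau_i(p)-\sum_j\overline{w}_{ij}(p)(\nu_j-\nu_i)\ge0 .
\end{equation}
A feasible $u$ is a maximizer exactly when all $g_i(p_i)$ vanish, and any choice of the beliefs $p_i$ belongs to a feasible $u$. If the maximizer is unique, $p_i^*$ is therefore the only zero of $g_i$.

The first logarithm in (\ref{defV}) contributes $\overline{\mathcal{T}}(u)-\sum_{i,j}P_i\overline{w}_{ij}(p_i)D(B_{ij}p_i\|p_j)$. For $|u|=1$ the second contributes at most $C\theta$, since $P_i\ln(P_j/P_i)\le P_j$. We obtain
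\begin{eqnarray}
V(u)+\sum_i\nu_iI_i(u)\le\Cc-\sum_iP_iG_i+C\theta,\label{Vbound}\\
G_i\equiv g_i(p_i)+\sum_j\overline{w}_{ij}(p_i)D(B_{ij}p_i\|p_j)\ge0 .\nonumber
\end{eqnarray}
The choice $\chi_i=\nu_i$ in (\ref{free}) gives $\W_\theta\le\Cc+C\theta$.

Now assume uniqueness. The equations $\sum_j\overline{w}^*_{ij}(d_{ij}+\nu_j'-\nu_i')=\Ll$ have a solution $\nu'$, because the rates $\overline{w}^*_{ij}$ are irreducible with stationary distribution $P^*$. We choose
\begin{equation}
\chi_i(p)=\nu_i-2\sqrt\theta\left(d(p,p_i^*)+\nu_i'\right).
\end{equation}
The expression in braces in (\ref{free}) is then at most $\Cc-\sum_iP_i(G_i+2\sqrt\theta K_i)+C\theta$, where
\begin{equation}
K_i\equiv\sum_j\overline{w}_{ij}(p_i)\left(d(p_j,p_j^*)+\nu_j'-d(p_i,p_i^*)-\nu_i'\right)
\end{equation}
is bounded. By compactness and Pinsker's inequality, $G_i\to0$ forces $p_i\to p_i^*$ and $p_j\to B_{ij}p_i^*$ for all neighbors $j$, and hence $K_i\to\Ll$. For each $\eta>0$ there is thus a $\delta>0$ such that $K_i\ge\Ll-\eta$ or $G_i\ge\delta$. For small $\theta$, both alternatives give $G_i+2\sqrt\theta K_i\ge2\sqrt\theta(\Ll-\eta)$. This is the upper bound in (\ref{cold}).

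For the lower bound, let $u^*$ be any maximizer and put $q_i^\alpha=(1-\theta)p_i^{*\alpha}+\theta/\Omega_x$. For each $i$ we define a vector $u^{(i)}$. Its block $i$ is $q_i$, its block $j$ is $\theta B_{ij}q_i$ if $j$ is a neighbor of $i$, and its remaining blocks are $\theta q_j$. All beliefs have entries of at least $\theta/C$, and therefore
\begin{equation}
V(u^{(i)})=\tau_i(p_i^*)+O(\theta|\ln\theta|).
\end{equation}
The matrix with entries $I_j(u^{(i)})$ has zero row sums and differs by $O(\theta)$ from the irreducible generator with rates $\overline{w}^*_{ij}$. It thus has a left null vector $c_i=P_i^*+O(\theta)$, which we normalize by $\sum_ic_i|u^{(i)}|=1$.

We evaluate the braces in (\ref{free}) at the $u^{(i)}$, for an optimal $\chi$, and sum with the weights $c_i$. Since $\sum_ic_iI_j(u^{(i)})=0$, we may subtract $\chi_j(q_j)$ from $\chi_j$. The Lipschitz bound then gives
\begin{equation}
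\W_\theta\ge\Cc-2\sqrt\theta\sum_{i,j}P_i^*\overline{w}^*_{ij}\,d(B_{ij}q_i,q_j)-O(\theta|\ln\theta|).
\label{lower}
\end{equation}
The sum tends to $\Ll$, which proves the limit and (\ref{cold}).

Finally, on $Z$ we have $V=\epsilon\sigma_y-\Sigma_y$, so that $\W^0_\theta$ is the supremum of $V$ over the normalized $u\in Z$. For these $u$ all $P_i\ge1/C$. If the maximizer is unique and $\Ll>0$, the $G_i$ cannot all be small, since this would force $B_{ij}p_i^*=p_j^*$ for every transition. The last claim of theorem~\ref{th4} now follows from (\ref{Vbound}).

We note two consequences for free feedback. First, (\ref{chain}) applies to the bipartite process formed by $x$ and $(y,m)$, for which $\overline{\mathcal{T}}=\sum_m\overline{\mathcal{T}}(u(m))\le\overline{\mathcal{T}}(\bar u)\le\Cc$. By the second law, the power is at most $(1-\theta)(-\sigma_x)$. Hence the suprema over all memories satisfy
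\begin{equation}
\sup(-\sigma_x)=\sup h_x=\sup\mathcal{T}=\sup\overline{\mathcal{T}}=\Cc .
\end{equation}
Second, (\ref{chifield}) has a symmetric Jacobian only if $\chi_i$ is constant. For constant $\chi_i$, the term of order $\sqrt\theta$ is absent from the estimate (\ref{lower}). No gradient field therefore gives a bound below $\Cc-O(\theta|\ln\theta|)$. Whenever (\ref{cold}) holds with $\Ll>0$, all entropy balances of the form (\ref{law}) miss the leading cost of the demon.

\section{Four state system}
\label{sec5}

We take the sensor of the four state model of \cite{hart14}, with free feedback. It flips with rate $\lambda_+=\gamma_y(1-q_y)$ if $x=y$ and with rate $\lambda_-=\gamma_yq_y$ if $x\neq y$, where $0<q_y<1/2$. We put $\ell=\ln(\lambda_+/\lambda_-)$ and identify a belief with the probability $p$ of $x\neq y$. Then
\begin{equation}
\fl \lambda(p)=(1-p)\lambda_++p\lambda_-,\qquad Bp=\frac{(1-p)\lambda_+}{\lambda(p)},\qquad \vartheta(p)=2\arcsin\sqrt p
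\end{equation}
are the mean flip rate, the belief after a flip and the Fisher arc length.

The problem (\ref{bare}) is concave and invariant under flipping both variables, so it suffices to consider symmetric $u$. This gives
\begin{equation}
\W_\theta^0=\max_p\left[(1-p)\lambda_+-p\lambda_-\right]\left(\ln\frac{p}{1-p}-\theta\ell\right),
\label{bare4}
\end{equation}
which is positive for all $\theta<1$. It is the power of the model of \cite{hart14} for $\gamma_x\to\infty$ and the best $q_x=1-p$. By theorem~\ref{th3}, no demon with this sensor does better for $\theta_0\le\theta\le1$.

The function $\tau(p)=(1-p)\lambda_+\ln\lambda_++p\lambda_-\ln\lambda_--\lambda(p)\ln\lambda(p)$ is strictly concave. Its maximizer $p^*$ is determined by
\begin{equation}
\ln\lambda(p^*)=\frac{1}{\lambda_+-\lambda_-}\int_{\lambda_-}^{\lambda_+}\ln z\,dz .
\end{equation}
Concavity of the logarithm gives $\lambda(p^*)^2>\lambda_+\lambda_-$, which is equivalent to $Bp^*>p^*$. Theorem~\ref{th4} thus applies with
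\begin{equation}
\Cc=\lambda(p^*)-\frac{\lambda_+\lambda_-\ell}{\lambda_+-\lambda_-},\qquad
\Ll=\lambda(p^*)\left[\vartheta(Bp^*)-\vartheta(p^*)\right]>0 .
\end{equation}
For $q_y\to0$ we find $\Cc\to\gamma_y/{\rm e}\simeq0.368\gamma_y$ and $\Ll\to0.479\gamma_y$, whereas (\ref{bare4}) at $\theta=0$ tends to about $0.278\gamma_y$.

The maximum in (\ref{bare4}) is interior and nondegenerate, so $\W_\theta^0$ is analytic in $\theta$. Since $\W_\theta$ equals it near $\theta=1$ and exceeds it near $\theta=0$, the maximal power is not analytic on $(0,1)$.

The formula (\ref{free}) can be evaluated further. With $X(u)\equiv I_2(u)[\vartheta(p_2)-\vartheta(p_1)]$, we claim that
\begin{equation}
\W_\theta\ge\sup_{u>0,\,|u|=1}\left\{V(u)-2\sqrt\theta\,|X(u)|\right\},
\label{three}
\end{equation}
with equality for $\theta_0\le\theta\le1$ and for all sufficiently small $\theta$. In these ranges, the optimization over all memories reduces exactly to one over three numbers.

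The inequality follows by averaging the braces in (\ref{free}) over $u$ and its mirror image. The terms with $\chi$ then add up to $\frac12I_2\sum_i[\chi_i(p_2)-\chi_i(p_1)]\ge-2\sqrt\theta|X|$. Equality for warm demons follows from theorem~\ref{th3}, because $X=0$ on $Z$. For cold demons we choose $\chi_i=-2\sqrt\theta\,\vartheta$, which gives $\W_\theta\le\sup(V-2\sqrt\theta X)$. We use (\ref{Vbound}), where now $\nu=0$. Since $\W_\theta\to\Cc$, only vectors with small $P_1G_1+P_2G_2$ matter in this supremum. As $G_1$ and $G_2$ cannot both be small, one $P_i$ is close to $1$ and its $G_i$ is small. Then $X$ is close to $\Ll>0$, so that $X=|X|$.

For a weak sensor the onset of memory is explicit to leading order. Choose the unit of time such that $\lambda_+\lambda_-=1$, and let $\ell\to0$ with $\sqrt\theta=t\ell^3/96$ and $t>0$ fixed. Then
\begin{equation}
\W_\theta=\Cc-\frac{\ell^4}{288}\,\bar t\,(2-\bar t\,)+o(\ell^4),\qquad \bar t\equiv\min(t,1).
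\label{weak}
\end{equation}
To see this, put $Y(p)=\lambda(p)[\vartheta(Bp)-\vartheta(p)]$ and $c=\bar t\ell^3/48\le2\sqrt\theta$. The choice $\chi_i=-c\vartheta$ and the inequality $D\ge-2\ln\cos(d/2)\ge d^2/4$ give $\W_\theta\le\max_p[\tau(p)-cY(p)]+O(\theta)$. Conversely, (\ref{three}) with $p_1=p$, $p_2=Bp$ and $P_2=\theta P_1$ gives $\W_\theta\ge\tau(p)-2\sqrt\theta|Y(p)|-O(\theta|\ln\theta|)$ for $p$ near $1/2$.

Now $\tau''=-\ell^2[1+o(1)]$ uniformly, and $p^*=1/2+\ell/24+o(\ell)$. The function $Y$ is bounded, vanishes at $p^0=1/2+\ell/8+o(\ell)$, and has slope $-4+o(1)$ as $p\to1/2$. The maximum in the upper bound is thus attained at $p=p^*+\bar t(p^0-p^*)+o(\ell)$. Inserting $p=p^*+\bar t(p^0-p^*)$ into the lower bound gives the same value, which is (\ref{weak}). The bare power is $\Cc-\ell^4/288+o(\ell^4)$, by the upper bound with $\bar t=1$ (the $\chi$ terms vanish on $Z$) and by (\ref{bare4}) at $p^0$. At this order, a memory therefore pays exactly below $\theta=\ell^6/9216$.

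\section{Conclusion}
\label{sec6}

We have obtained the formula (\ref{main}) for the best performance of any finite Markovian memory that controls a bipartite system, provided that the control can trap the system. The corresponding second laws (\ref{law}) are indexed by monotone fields, and gradient fields alone do not suffice.

For a fixed sensor with free feedback, these results assign a role to each of the rates compared in \cite{hart14}. A sufficiently warm demon is best left bare, and its extracted heat then approaches the entropy reduction $h_x$ of the bipartite system. A cold demon with a memory can approach the largest transfer entropy of its sensor. If the maximizer is unique and $\Ll>0$, the leading price $2\Ll\sqrt\theta$ is paid for moving the belief between measurements.

Several questions remain open. We have not shown that a single temperature separates the two regimes, and our $\theta_0$ is not optimized. We do not know whether (\ref{three}) is an equality at all temperatures. It is also open whether (\ref{main}) holds, with an infimum, without the trapping assumption.

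\appendix

\section{Networks and memories}
\label{a1}

\emph{Proof of lemma~\ref{le1}.} Let $S$ be a set of $N\ge1$ nodes that contains the support of $b$. We construct a network with total deposit $b$ that touches only $S$ and the nodes of its own cells.

By trapping, we can choose settings $a_\beta$, one for each state of the system, whose stationary distributions $\bar u^{(\beta)}$ have beliefs close to $e_\beta$. Let $u^{(\beta)}$ be probability vectors near $\bar u^{(\beta)}$, with beliefs $q_i^{(\beta)}$. If the beliefs are close enough to the unit vectors, then for each $i$ the $q_i^{(\beta)}$ form a basis in which every $p$ with $(i,p)\in S$ has positive coordinates. For a large fixed $K$ and each node $z=(i,p)\in S$ we can therefore write
\begin{equation}
b(z)+Kp=\sum_\beta c_{z\beta}\,q_i^{(\beta)},\qquad c_{z\beta}>0 .
\end{equation}
The coefficients are smooth functions of the vectors $u^{(\beta)}$. Put $c'_\beta=N^{-1}\sum_zc_{z\beta}$. Since the entries of $b$ sum to zero, $\sum_\beta c'_\beta=K$.

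For each $z$ and $\beta$ we take the link with $v=c_{z\beta}q_i^{(\beta)}$ and $v'=c'_\beta p$. At $z$ these links deposit $b(z)$. At the nodes $(i,q_i^{(\beta)})$ they deposit the blocks of a vector $R^{(\beta)}$, whose entries sum to $Nc_\beta'-\sum_zc_{z\beta}=0$. The generator $L(a_\beta)$ is invertible on vectors with zero sum. By the implicit function theorem, the equations
\begin{equation}
u^{(\beta)}L(a_\beta)=-tR^{(\beta)},\qquad |u^{(\beta)}|=1\qquad(\beta=1,\ldots,\Omega_x)
\end{equation}
thus have a solution near $(\bar u^{(\beta)})$ for small $t>0$. The cells $(u^{(\beta)}/t,a_\beta)$ cancel the deposits $R^{(\beta)}$, which proves the lemma.

\medskip
\emph{Proof of lemma~\ref{le2}.} We call a network with zero total deposit balanced. We first reduce to the case where every node that the network touches belongs to a cell. Choose finitely many cells that cover these nodes, and cancel their deposit by the construction above, with $S$ the set of their nodes. We add $t$ times the resulting balanced network to the given one. The payoff changes by $O(t)$, and $t>0$ is arbitrary.

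Next we delete links that join a node to itself, and merge links that join the same two nodes by adding their flux vectors. This preserves the deposits and, by subadditivity of $s$, does not lower the payoff. Each connected component is balanced by itself. We may therefore assume that the network is connected, and that its cells $(u(m),a_m)$ satisfy $\sum_m|u(m)|=1$.

We build a memory whose states are the cells. At each node we select one cell. A link $(i,v,v')$ joins the cells $m$ and $n$ selected at its two nodes, with the rates
\begin{equation}
k^i_{mn}=|v|/P_i(m),\qquad k^i_{nm}=|v'|/P_i(n).
\end{equation}
Any two cells $m,n$ that share a node $(i,p)$ are joined by the fast rates $k^i_{mn}=\Lambda/P_i(m)$. The full process is irreducible.

The fast transitions connect the states $(\alpha,i,m)$ that have the same $\alpha$ and the same node. Within each such class they are in detailed balance with $u_i^\alpha(m)$, since all these fluxes equal $\Lambda p^\alpha$. As $\Lambda\to\infty$, every limit point of the stationary distribution is annihilated by the fast generator. It is therefore proportional to $u_i^\alpha(m)$ on each class. Summing the master equation over a class removes the fast rates. Hence the limiting masses of the classes are stationary for the chain on classes whose rates are averaged with the weights $u_i^\alpha(m)$. This chain is irreducible. Zero total deposit says precisely that the class masses of $u_i^\alpha(m)$ are stationary for it. The stationary distribution thus converges to $u_i^\alpha(m)$. Being a rational function of $\Lambda$, it differs from its limit by $O(1/\Lambda)$.

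On a fast link both total fluxes are $\Lambda+O(1)$, so it contributes $O(1/\Lambda)$ to $\tilde\Sigma_M$. The contribution of any other link tends to $s(|v|,|v'|)$. By (\ref{heat}), $\langle r\rangle-\theta\sigma_M-\W_\theta$ converges to the payoff of the network. It is nonpositive for every $\Lambda$ by (\ref{defW}), which proves the lemma.

\section{Proof of inequality (\ref{key})}
\label{a2}

All constants depend only on the sensor rates. We write $u^\alpha=(u_i^\alpha)_i$ and $l^\alpha=(l_i^\alpha)_i$, so that
\begin{equation}
\Sigma_y(u)=\sum_\alpha\Sigma^\alpha(u^\alpha),\qquad \Sigma^\alpha(z)\equiv\sum_{\{i,j\}}s(z_iw_{ij}^\alpha,z_jw_{ji}^\alpha).
\end{equation}

First, we bound $l$. Let $\pi^\alpha$ be the stationary distribution of the sensor at fixed $\alpha$. The vectors with $u^\alpha=c_\alpha\pi^\alpha$, $c_\alpha>0$, lie in $Z$ and have $\Xi=0$. Since $\W^0_\theta\le C$ by (\ref{bare}), the first inequality in (\ref{sandwich}) gives $l^\alpha\cdot\pi^\alpha\ge-C$. The second gives $l^\alpha\cdot z\le\Sigma^\alpha(z)$ for all $z>0$, and the right hand side is at most $C$ on a fixed ball around $\pi^\alpha$. Hence $\|l\|\le C$.

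Second, we show that $\Delta$ controls a squared distance. On the open probability simplex, $\Sigma^\alpha$ diverges at the boundary, because at a boundary point some edge joins an empty state to an occupied one. The nonnegative function $\Sigma^\alpha(z)-l^\alpha\cdot z$ therefore has a minimizer $\hat z^\alpha$ on the simplex, with entries $\hat z_i^\alpha\ge1/C$. Its Hessian in the direction $\xi$ is
\begin{equation}
\sum_{\{i,j\}}\left(z_iw_{ij}^\alpha+z_jw_{ji}^\alpha\right)\left(\frac{\xi_i}{z_i}-\frac{\xi_j}{z_j}\right)^2 .
\end{equation}
This is positive definite on the tangent space, uniformly on compact subsets. Since the function is convex and the simplex is bounded, we obtain $\Sigma^\alpha(z)-l^\alpha\cdot z\ge\|z-\hat z^\alpha\|^2/C$.

Let $H$ be the set of probability vectors of the form $u^\alpha=c_\alpha\hat z^\alpha$. On $H$ all $P_i\ge1/C$. For any $u$ with $|u|=1$, the choice $c_\alpha=|u^\alpha|$ gives a point $\hat u\in H$, and Jensen's inequality gives $\|u-\hat u\|\le C\sqrt{\Delta(u)}$.

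A point of $H$ is determined by its belief $p$ at any one sensor state $i$, through $c_\alpha\propto p^\alpha/\hat z_i^\alpha$. We call this point $U^{(i)}(p)$. The map $U^{(i)}$ has Lipschitz constant at most $C$ with respect to $\|\cdot\|_1$. The beliefs of $u$ and $\hat u$ at $i$ differ by at most $2\|u-\hat u\|_1/|\hat u_i|$. Therefore
\begin{equation}
\|U^{(i)}(p_i)-u\|\le C\sqrt{\Delta(u)}\qquad\textrm{for all }i .
\label{close}
\end{equation}

Third, we apply (\ref{transport}) to the functions
\begin{equation}
\chi_i'(p)=I_i(U^{(i)}(p)),\qquad \chi_i''(p)=\ln|U^{(i)}_i(p)| ,
\end{equation}
whose Lipschitz constants are at most $C$. For a function $f$ of a probability vector $u$, we write $\langle f\rangle=\sum_m|u(m)|f([u(m)])$. In particular $\langle\Delta\rangle=\sum_m\Delta(u(m))$.

By (\ref{close}), $|\chi_i'(p_i)-I_i(u)|\le C\sqrt\Delta$. Inequality (\ref{transport}) then gives $\langle\|I\|^2\rangle\le C\Sigma_M+C\langle\|I\|\sqrt\Delta\rangle$, and hence
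\begin{equation}
\langle\|I\|^2\rangle\le C\left(\Sigma_M+\langle\Delta\rangle\right).
\label{Isquare}
\end{equation}
For the second function we claim that, for $|u|=1$,
\begin{equation}
\sum_iI_i(u)\left(\chi_i''(p_i)-\ln P_i\right)\le C\left(\|I(u)\|^2+\Delta(u)\right).
\label{logs}
\end{equation}
If $\Delta(u)$ is below a small constant, then (\ref{close}) gives $P_i\ge1/C$ and $|\chi_i''(p_i)-\ln P_i|\le C\sqrt\Delta$, which implies (\ref{logs}). Otherwise, put $\phi_{ij}=P_i\overline{w}_{ij}(p_i)$. By subadditivity of $s$,
\begin{equation}
\fl -\sum_iI_i\ln P_i=\sum_{i,j}\phi_{ij}\ln\frac{P_i}{P_j}\le\sum_{\{i,j\}}s(\phi_{ij},\phi_{ji})+C\le\Sigma_y(u)+C\le\Delta(u)+C .
\end{equation}
Since $I$ and $\chi''$ are bounded and $\Delta(u)$ is now bounded from below, (\ref{logs}) follows in this case too.

Finally, (\ref{heat}) and $\sum_iI_i=0$ give $\sigma_M=\tilde\Sigma_M-\langle\sum_iI_i\ln P_i\rangle$. We insert (\ref{logs}), bound $\langle\sum_iI_i\chi_i''\rangle$ by (\ref{transport}), and use (\ref{defSigma}) and (\ref{Isquare}). The result is $\sigma_M\le C(\Sigma_M+\langle\Delta\rangle)$, which is (\ref{key}).

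\section*{References}
\begin{thebibliography}{99}
\bibitem{parr15} Parrondo J M R, Horowitz J M and Sagawa T, 2015 {\sl Nat. Phys.} {\bf 11} 131
\bibitem{hart14} Hartich D, Barato A C and Seifert U, 2014 {\sl J. Stat. Mech.} P02016
\bibitem{alla09} Allahverdyan A E, Janzing D and Mahler G, 2009 {\sl J. Stat. Mech.} P09011
\bibitem{horo14} Horowitz J M and Esposito M, 2014 {\sl Phys. Rev. X} {\bf 4} 031015
\bibitem{saga12} Sagawa T and Ueda M, 2012 {\sl Phys. Rev. E} {\bf 85} 021104
\bibitem{ito13} Ito S and Sagawa T, 2013 {\sl Phys. Rev. Lett.} {\bf 111} 180603
\bibitem{smal73} Smallwood R D and Sondik E J, 1973 {\sl Oper. Res.} {\bf 21} 1071
\bibitem{pani26} Panizon E, 2026 arXiv:2603.29804
\bibitem{mott26} Mottes F and Brenner M P, 2026 arXiv:2607.21523
\bibitem{sand14} Sandberg H, Delvenne J-C, Newton N J and Mitter S K, 2014 {\sl Phys. Rev. E} {\bf 90} 042119
\bibitem{horo14b} Horowitz J M and Sandberg H, 2014 {\sl New J. Phys.} {\bf 16} 125007
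\bibitem{hart16} Hartich D, Barato A C and Seifert U, 2016 {\sl Phys. Rev. E} {\bf 93} 022116
\bibitem{stil20} Still S, 2020 {\sl Phys. Rev. Lett.} {\bf 124} 050601
\bibitem{bara16} Barato A C and Seifert U, 2016 {\sl Phys. Rev. X} {\bf 6} 041053
\bibitem{mach15} Machta B B, 2015 {\sl Phys. Rev. Lett.} {\bf 115} 260603
\bibitem{brya20} Bryant S J and Machta B B, 2020 {\sl Proc. Natl. Acad. Sci. USA} {\bf 117} 3478
\bibitem{mann60} Manne A S, 1960 {\sl Management Sci.} {\bf 6} 259
\bibitem{ghou13} Ghoussoub N and Moameni A, 2013 {\sl Commun. Pure Appl. Math.} {\bf 66} 905
\bibitem{chen05} Chen J and Berger T, 2005 {\sl IEEE Trans. Inf. Theory} {\bf 51} 780
\bibitem{thom16} Thomas P J and Eckford A W, 2016 {\sl IEEE Trans. Inf. Theory} {\bf 62} 7358
\end{thebibliography}

\end{document}
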